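\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{definition}{Definition}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\bE{\mathbf{E}}
\def\Ot{\widetilde O}
\def\Err{\mathcal{E}}
\def\M{\mathcal{M}}

\title{The Exact End of the First Regime\\ in a Queueing Model of File Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long exponential growth can last in the file sharing model of Simatos, Robert and Guillemin. In this model $N$ peers wake up at exponential times of rate $\rho$, each joins one server for good, and each becomes a server after an exponential download. We prove that no non-anticipating routing policy keeps up with the associated Yule process once the ratio of the input rate to the size of that process falls below a constant $r_*(\rho)$. This constant is a Gittins index and is strictly larger than~$1$, so growth falters while demand still exceeds capacity. Routing to the shortest queue attains the bound. For this policy we also obtain the asymptotics of the last time with no idle server, a question left open by the authors of the model. After centering by a function of the Yule limit, this time has fluctuations of order $N^{-1/(3\rho+3)}$, governed by Chernoff's distribution. At that time the system is only $\Theta(\log N)$ servers behind the Yule process.
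\end{abstract}

\section{Introduction}

This paper concerns the flash crowd model of Simatos, Robert and Guillemin~\cite{SRG}. One server holds a file, and $N$ peers request it at independent exponential times of rate $\rho$. Each peer joins a shortest queue and turns into a server when its download ends. If no server were ever idle, the number $n(t)$ of servers would be a Yule process $Y(t)\sim We^t$. The analysis in~\cite{SRG} rests on identifying $n$ with $Y$ during a congested first regime; this is called Approximation~1 there. Two questions are left open. The first is how long the approximation remains valid. The second is the behavior of the last time $\tau$ at which all servers are busy.

Our goal is to answer both questions, and to show that the range of the approximation cannot be extended by better routing. The answers involve the constant
\begin{equation}\label{eq:index}
r_*=\sup_\sigma\frac{\bE\int_0^\sigma(1+\Pi_u)e^{-u}\,du}{\bE\int_0^\sigma e^{\rho u}\,du},
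\end{equation}
where $\Pi$ is a Poisson process of rate $1$ and $\sigma$ ranges over its bounded stopping times with positive mean. We shall see that $1<r_*<8/5$. Let $t_*$ be the time at which the mean input rate $\rho Ne^{-\rho t}$ equals $r_*We^t$, and let $m=We^{t_*}$.

Under every policy that assigns peers on arrival without knowing the future, a positive fraction of the Yule population is missing at time $t_*+u$, for any fixed $u>0$. Under shortest queue routing, the lag $Y-n$ is tight at time $t_*-u$ and is equivalent to a constant times $\log N$ at time $t_*$. For this policy, $m^{1/3}(\tau-t_*)$ converges in distribution to a multiple of Chernoff's variable. Thus the approximation holds up to $\tau$, and it fails before the input rate drops to the number of servers. The opposite was expected on both points in~\cite[Section~6]{SRG}.

Branching descriptions of the initial growth of a file sharing network go back to Yang and de Veciana~\cite{Yang}. In~\cite{SRG}, an urn model supports the approximation up to about $N^{1/(\rho+2)}$ servers, and heuristics point to the correct order $N^{1/(\rho+1)}$. Robert and Simatos~\cite{RS} complete the study of the urn model but do not treat the queue. We know of no published limit theorem for $\tau$. With a number of servers that does not change in time, the many-server fluid limit of shortest queue routing is given by Mukherjee \emph{et al.}~\cite{MBLW}, and Budhiraja \emph{et al.}~\cite{BFW} describe the dynamics by an infinite-dimensional reflection map. We also use a reflection structure, and solve it through the classical link between reflection and optimal stopping; see El Karoui \emph{et al.}~\cite{ElK}. Brownian motion with parabolic drift is known to describe single queues near saturation, from the work of Newell~\cite{Newell}, Mandelbaum and Massey~\cite{MM} and Bet \emph{et al.}~\cite{BHL}. The main difficulty here is to locate the saturation point, which depends on queues of all lengths, with an error smaller than the critical window.

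Section~\ref{sec:model} constructs the system and compares routing policies. Section~\ref{sec:stop} relates the queue lengths to an optimal stopping problem. Section~\ref{sec:idle} studies the number of idle servers. The two theorems are proved in Section~\ref{sec:main} and compared with the predictions of~\cite{SRG} in Section~\ref{sec:disc}. Section~\ref{sec:concl} concludes.

\section{Model Description}\label{sec:model}

\subsection{Problem formulation}

Fix $\rho>0$. The activation times of the $N$ peers are i.i.d.\ exponential with parameter $\rho$. Let $A(t)$ be the number of activations in $[0,t]$, and put
\[
R(t)=N-A(t),\qquad a(t)=\rho Ne^{-\rho t}.
\]
At time $0$ there is one empty server. On activation a peer joins an existing server and stays there until it is served. Each nonempty server completes downloads at rate $1$, and each completion creates an empty server.

A \emph{policy} chooses the server from the past of the system and, possibly, independent randomness. The policy Min chooses a shortest queue. Quantities without superscript refer to Min, and a superscript $\pi$ refers to a general policy. There are $n(t)$ servers, of which $I(t)$ are idle. Their queue lengths, including the peer in service, are $Q_1(t)\ge\dots\ge Q_{n(t)}(t)$.

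\begin{definition}
The end of the first regime is $\tau=\sup\{t:I(t)=0\}$, and $\nu=n(\tau)$.
\end{definition}

These are the variables $\widetilde T_2$ and, up to one unit, $\widetilde\nu_2$ of~\cite{SRG}.\footnote{We follow Section~2.3 of~\cite{SRG}. Section~6 there omits the negation in the definition; read literally, it would give an infinite time.}

All policies are built from the same activation times and the same independent Poisson clocks of rate $1$, indexed by $j\ge1$. When clock $j$ rings, the server of rank $j$ completes a download, provided that it exists and is nonempty. Ties in rank are broken by age.

Let $Y(0)=1$, and let $Y$ increase by one whenever a clock $j\le Y(t-)$ rings. Then $Y$ is a Yule process, independent of the activations, and $e^{-t}Y(t)$ converges almost surely to an exponential variable $W$ with mean $1$. By induction, $n^\pi\le Y$ and every jump of $n^\pi$ is a jump of $Y$. The \emph{lag}
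\[
D^\pi(t)=Y(t)-n^\pi(t)
\]
is therefore nondecreasing. It jumps at rate $I^\pi+D^\pi$: it counts the servers lost through idleness, together with their descendants. We set $D^\pi(t)=0$ for $t<0$.

\subsection{Comparison of routing policies}

For $k\ge0$, define
\[
c_k=\#\{i:Q_i\ge k\},\qquad V_k=\sum_{i\le n}(Q_i-k)^+,\qquad F_k=\sum_{i\le n}(k-Q_i)^+ .
\]
Thus $c_{k+1}=V_k-V_{k+1}$ and $F_1=I$. The optimality of shortest queue routing for a fixed set of servers is due to Winston~\cite{Winston}. The usual majorization proof (see~\cite{STC}) extends to the present model.

\begin{prop}\label{prop:compare}
For every policy $\pi$ and all $t\ge0$, $D^\pi(t)\ge D(t)$.
\end{prop}

\begin{proof}
We show by induction over events that $V_k\le V_k^\pi$ for all $k\ge0$. Since $V_0=A-n+1$, this gives $n^\pi\le n$. At an event, $V_k$ and $V_k^\pi$ change by at most one and never in opposite directions. It is thus enough to consider an index $k$ with $V_k=V_k^\pi$ just before the event.

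When clock $j$ rings, $V_k$ decreases if and only if $j\le c_{k+1}$. As $V_{k+1}\le V_{k+1}^\pi$, we have $c_{k+1}\ge c_{k+1}^\pi$. So $V_k$ decreases whenever $V_k^\pi$ does.

At an activation, $V_0$ and $V_0^\pi$ both increase. For $k\ge1$, $V_k$ increases only if $c_k=n$. In that case $V_{k-1}\le V^\pi_{k-1}$ gives $c_k^\pi\ge c_k=n\ge n^\pi$. All queues under $\pi$ then have length at least $k$, and $V_k^\pi$ increases too.
\end{proof}

\section{Optimal Stopping Problem}\label{sec:stop}

\subsection{The critical ratio}

The symbol $\bE$ denotes expectation with respect to the auxiliary Poisson process $\Pi$ alone. For $k\ge1$ and $r\ge0$, let
\begin{equation}\label{eq:phi}
\varphi_k(r)=\sup_\sigma\bE\int_0^\sigma\big((k+\Pi_u)e^{-u}-re^{\rho u}\big)\,du,
\qquad \psi_k(r)=k+\varphi_{k+1}(r)-r,
\end{equation}
the supremum being over bounded stopping times. Dynkin's formula gives
\begin{equation}\label{eq:dynkin}
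\bE\int_0^\sigma(k+\Pi_u)e^{-u}\,du=k+1-\bE\big[(k+1+\Pi_\sigma)e^{-\sigma}\big].
\end{equation}
Hence $\varphi_k$ is convex and nonincreasing, with values in $[0,k+1]$. On $(0,\infty)$ the function $\psi_k$ is continuous and strictly decreasing, and it has exactly one zero.

\begin{prop}\label{prop:const}
Each $\varphi_k$ is continuously differentiable on $(0,\infty)$. The constant~\eqref{eq:index} is the unique solution of $r=1+\varphi_2(r)$, and $1<r_*<8/5$.
\end{prop}

\begin{proof}
Until the first jump of $\Pi$, a stopping rule amounts to a deterministic deadline $s$. If the first jump occurs at $u<s$, the best continuation is worth $e^{-u}\varphi_{k+1}(re^{(\rho+1)u})$. By compactness, finitely many bounded stopping times come within any prescribed error of this value for all $u\le s$. Therefore
\[
\varphi_k(r)=\sup_{s\ge0}\int_0^se^{-2u}\psi_k\big(re^{(\rho+1)u}\big)\,du
=\frac1{\rho+1}\int_r^\infty\Big(\frac rx\Big)^{2/(\rho+1)}\psi_k(x)^+\,\frac{dx}x ,
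\]
where the second equality holds because $\psi_k$ decreases. This proves the differentiability. It also shows that $\varphi_k(r)>0$ if and only if $\psi_k(r)>0$. By~\eqref{eq:index}, $\varphi_1(r)>0$ if and only if $r<r_*$. So $r_*$ is the zero of $\psi_1$.

Since $\psi_2(1)\ge1$, we have $\psi_1(1)=\varphi_2(1)>0$, and $r_*>1$. The inequality $(x-r)^+\le x^2/(4r)$ gives
\[
\varphi_2(r)\le\frac1{4r}\int_0^\infty(4+5u+u^2)e^{-2u}\,du=\frac7{8r},
\]
so that $\psi_1(8/5)<0$.
\end{proof}

Two more positive constants will be needed:
\begin{equation}\label{eq:consts}
v=4r_*-2,\qquad \gamma=(\rho+1)\,r_*\big(1-\varphi_2'(r_*)\big).
\end{equation}

\begin{definition}
Let $y(t)=We^t$ and $r(t)=a(t)/y(t)$. The critical time $t_*$ is the solution of $r(t_*)=r_*$, and $m=y(t_*)$. Explicitly,
\[
t_*=\frac1{\rho+1}\log\frac{\rho N}{r_*W},\qquad
m=W^{\rho/(\rho+1)}\Big(\frac{\rho N}{r_*}\Big)^{1/(\rho+1)}.
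\]
\end{definition}

Note that $y(t_*+u)=me^u$ and $a(t_*+u)=r_*me^{-\rho u}$.

\subsection{Conditioning on the Yule limit}

Until Corollary~\ref{cor:mean}, we fix $w>0$ and work conditionally on $W=w$. Then $y$, $t_*$ and $m$ are deterministic. By a theorem of Kendall~\cite{Kendall}, $Y-1$ is then a Poisson process with intensity $y(t)$. Given $Y$, the clocks responsible for its jumps are independent, and the one at time $t$ is uniform on $\{1,\dots,Y(t-)\}$.

We use the filtration generated by the activations and by these marked jumps. Activations have intensity $\rho R$, and each clock $j\le Y$ has intensity
\[
\theta=y/Y .
\]
The variable $\sup_t\theta(t)$ is finite almost surely and does not depend on $N$. Also $|\theta x-x|\le|Y-y|$ for $0\le x\le Y$.

Fix a constant $K\ge1$ and put
\[
H=t_*+K,\qquad \ell=\log m,\qquad h=m^{-1/3}.
\]
Both $H$ and $\log N$ are of order $\ell$. Positive constants $c,C$ may depend on $\rho,w,K$. An event holds \emph{with high probability} if its probability tends to $1$ as $N\to\infty$. For random quantities, $O(\cdot)$ and $o(\cdot)$ denote deterministic bounds that hold with high probability, uniformly in the time variables. We write $\Ot(x)$ for $O(\ell^Cx)$. The symbols $O_P$ and $o_P$ have their usual meaning.

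Let $\Delta_k(t)$ count the completions in $[0,t]$ at servers holding at least $k+1$ peers, and let
\[
M_k(t)=\Delta_k(t)-\int_0^tc_{k+1}(s)\,ds,\qquad \mu(s,t)=\int_s^ta(x)\,dx .
\]

\begin{prop}\label{prop:conc}
With high probability, for all $t\le H$ and $k\ge0$,
\[
|Y(t)-y(t)|\le\ell\sqrt m,\qquad |M_k(t)|\le(k+1)\ell^3\sqrt m,
\]
and for all $0\le s\le t\le\infty$,
\[
|A(t)-A(s)-\mu(s,t)|\le\ell^2\big(1+\sqrt{\mu(s,t)}\big).
\]
\end{prop}

\begin{proof}
The processes $Y-y+w-1$ and $\Delta_k-\int\theta c_{k+1}$ are centered martingales with variance at most $me^K$ at time $H$. The second differs from $M_k$ by at most $H\sup_{[0,H]}|Y-y|$. Doob's inequality and a union bound over $k$ give the first two estimates.

The variable $A(t)-A(s)$ is binomial with mean $\mu(s,t)$. By Bernstein's inequality, its deviation exceeds one tenth of the stated bound with probability at most $2e^{-c\ell^2}$. Take a union bound over the $O(N^2)$ pairs for which $\mu(0,s)$ and $\mu(0,t)$ are integers, and interpolate by monotonicity.
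\end{proof}

Since $a\ge cm$ on $[0,H]$, it follows that for $s\le t\le H$,
\begin{equation}\label{eq:arr}
|A(t)-A(s)-\mu(s,t)|\le\frac{\mu(s,t)}{\sqrt m}+\Ot(\sqrt m),\qquad
\rho R(t)=a(t)\big(1+\Ot(m^{-1/2})\big).
\end{equation}

\subsection{A duality formula}

The next proposition is the key step. It gives the number of short queues with an error well below $m^{2/3}$, as long as the lag is small.

\begin{prop}\label{prop:dual}
Uniformly in $t\le H$,
\[
F_2(t)=y(t)\varphi_2(r(t))+O\big(D(t)+\ell D(t-1)\big)+\Ot(\sqrt m).
\]
\end{prop}

\begin{proof}
Put $\bar U_k=R+(k+1)n$ and $U_k=\bar U_k-F_k$. Since $R+n+\sum_iQ_i=N+1$, we have $U_k=N+1-V_k$. Let $A_k$ count the peers that join a queue of length at least $k$. Then $V_k=A_k-\Delta_k$, so
\begin{equation}\label{eq:U}
dU_k=(U_{k+1}-U_k)\,dt+dM_k-dA_k .
\end{equation}
Under Min, $A_k$ can jump at time $s$ only if $F_k(s-)=0$.

Fix a sample path satisfying the bounds of Proposition~\ref{prop:conc}. By right continuity we may assume that no event occurs at time $t$. Left limits at time $0$ are taken to be the initial values. Let $J_u=2+\Pi_u$, and follow the right-continuous process $u\mapsto U_{J_u}((t-u)-)$. The compensator of the jumps caused by $\Pi$ cancels the first term of~\eqref{eq:U}. Hence, for every stopping time $\sigma\le t$ of $\Pi$,
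\begin{equation}\label{eq:back}
U_2(t)=\bE\,U_{J_\sigma}((t-\sigma)-)+\bE\int_{[t-\sigma,t]}\big(dM_{J_{t-s}}(s)-dA_{J_{t-s}}(s)\big).
\end{equation}
The $dM$ integral is at most $2\sum_{k\le J_t}\sup_{[0,H]}|M_k|$ in absolute value. Its expectation is therefore $\Ot(\sqrt m)$, uniformly in $\sigma$. The $dA$ integral is nonnegative and $U_k\le\bar U_k$, so
\[
U_2(t)\le\bE\,\bar U_{J_\sigma}((t-\sigma)-)+\Ot(\sqrt m).
\]

Now take $\sigma=t\wedge\inf\{u\le t:F_{J_u}((t-u)-)=0\}$. This is a stopping time of $\Pi$, because the path of the queueing system is fixed. The $dA$ integral has no mass on $(t-\sigma,t]$, so it is at most $1$. The terminal values of $U$ and $\bar U$ agree unless $\sigma=t$, in which case they differ by $F_{J_t}(0)=J_t$. For this $\sigma$ the last inequality is thus an equality up to $\Ot(\sqrt m)$. Subtracting from $\bar U_2(t)$, we get
\[
F_2(t)=\sup_{\sigma\le t}\bE\Big[3n(t)-(3+\Pi_\sigma)\,n((t-\sigma)-)-A(t)+A((t-\sigma)-)\Big]+\Ot(\sqrt m).
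\]

We have $n=y-D+\Ot(\sqrt m)$. Separating the cases $\sigma\le1$ and $\sigma>1$, we see that replacing $n$ by $y$ costs at most $7D(t)+(3+t)D(t-1)+\Ot(\sqrt m)$. By~\eqref{eq:arr}, the increment of $A$ lies between the two numbers $(1\pm m^{-1/2})\,a(t)\int_0^\sigma e^{\rho u}du$, up to $\Ot(\sqrt m)$. After these substitutions, \eqref{eq:dynkin} turns the expectation into $y(t)$ times the one in~\eqref{eq:phi}, with $k=2$ and $r=(1\pm m^{-1/2})r(t)$.

Removing the constraint $\sigma\le t$ changes the supremum by at most $y(t)\int_t^\infty(2+u)e^{-u}du=w(3+t)$. Finally, convexity gives $r|\varphi_2'(r)|\le\varphi_2(0)\le3$, so the factors $1\pm m^{-1/2}$ contribute $O(\sqrt m)$.
\end{proof}

\section{Idle Servers}\label{sec:idle}

\subsection{Description}

The number of servers holding exactly one peer is $q=F_2-2I$. The process $I$ jumps by $+2$ at rate $\theta q$ and by $+1$ at rate $\theta(n-I-q)$. When positive, it jumps by $-1$ at rate $\rho R$. Let $X$ start from $1$, have the same upward jumps, and jump by $-1$ at every activation. Then $I$ is the reflection of $X$:
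\begin{equation}\label{eq:refl}
I(t)=X(t)-\min\Big(0,\inf_{s\le t}X(s)\Big).
\end{equation}
Define
\[
b=\theta(n-I+q)-\rho R=\theta(n+F_2-3I)-\rho R,\qquad \chi=\theta\big(2(n-I)+4q\big)\le6y .
\]
The jump rates give two facts:
\begin{gather}
X=1+\int b\,dt+\M,\quad\text{where $\M$ is a martingale with }\langle\M\rangle=\int(\chi-b)\,dt;\label{eq:X}\\
\Xi=I(I+1)\quad\text{has drift}\quad 2Ib+\chi .\label{eq:Xi}
\end{gather}
The second holds also when $I=0$. On $[t_*-1,H]$ we have $\E(\chi-b)\le4y+a\le Cm$. By Doob's inequality, the oscillation of $\M$ on a deterministic subinterval of length $x$ is therefore $O_P(\sqrt{mx})$.

Let $\Err(t)=I(t)+D(t)+\ell D(t-1)$. Propositions~\ref{prop:conc} and~\ref{prop:dual} give, for $t=t_*+u$ and $|u|\le1$,
\begin{equation}\label{eq:bchi}
\begin{aligned}
b(t)&=m\,e^u\psi_1\big(r_*e^{-(\rho+1)u}\big)+O(\Err(t))+\Ot(\sqrt m),\\
\chi(t)&=vm+O\big(m|u|+\Err(t)\big)+\Ot(\sqrt m).
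\end{aligned}
\end{equation}
Here we used $2+4\varphi_2(r_*)=v$. The function $u\mapsto e^u\psi_1(r_*e^{-(\rho+1)u})$ vanishes at $0$ and has derivative $\gamma$ there.

\subsection{Before the critical time}

Put $t_-=t_*-h$. For $t\le t_-$ let
\[
\beta(t)=1-\frac{r_*}{r(t)}=1-e^{-(\rho+1)(t_*-t)}\ge c\min(t_*-t,1).
\]
Let $\zeta$ be the infimum of the times $t\le t_-$ at which $b(t)>-\beta(t)a(t)/2$ or $\rho R(t)>2a(t)$. Set $\zeta=\infty$ if there is no such time.

\begin{prop}\label{prop:before}
With high probability $\zeta=\infty$. Moreover, for $t=t_*-u$ with $u=u_N\in[h,t_*]$,
\begin{gather}
\E\big[I(t)^2;\,t<\zeta\big]\le C/\beta(t)^2,\label{eq:mom}\\
\sup_{s\le t}\frac{D(s)}{Y(s)}=O_P\Big(\frac{1+\log^+(1/u)}m\Big).\label{eq:lag}
\end{gather}
\end{prop}

\begin{proof}
Before $\zeta\wedge t_-$ we have $b\le0$. Together with $q\le n-I$, this gives
\begin{equation}\label{eq:rate}
\chi-b\le2\theta(n-I+q)+\rho R\le3\rho R\le6a .
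\end{equation}
Fix $t$, and let $\lambda=\beta(t)/24$ and $f(x)=e^{\lambda x}-\lambda x$. Since $\beta$ decreases, $b\le-12\lambda a$ before $t\wedge\zeta$. Since $f(-1)\ge f(0)$, suppressing the downward jump at $0$ only lowers the drift of $f(I)$. By Taylor's formula, this drift is at most
\[
-12\lambda^2a\,(e^{\lambda I}-1)+6\lambda^2a\,e^{\lambda I}\le6\lambda^2a\,\big(2-f(I)\big).
\]
With $\eta(s)=\exp(6\lambda^2\mu(0,s))$, the drift of $\eta f(I)$ is thus at most $2\eta'$. Stopping at $t\wedge\zeta$ gives
\[
\eta(t)\,\E[f(I(t));t<\zeta]\le f(1)+2(\eta(t)-1)\le2\eta(t).
\]
As $f(x)\ge\lambda^2x^2/2$ for $x\ge0$, this proves~\eqref{eq:mom}.

Next let $g=1/(\beta ay)$, so that $|g'|\le Cg/\beta$. By~\eqref{eq:Xi}, the drift of $g\Xi$ before $t\wedge\zeta$ is at most $|g'|\Xi-I/y+6/(\beta a)$. Using $\Xi\le2I^2$ and~\eqref{eq:mom}, we obtain
\[
\E\int_0^{t\wedge\zeta}\frac Iy\,ds\le2g(0)+C\int_0^t\Big(\frac1{\beta a}+\frac1{\beta^4ay}\Big)ds\le\frac Cm\big(1+\log^+(1/u)\big).
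\]
For the last inequality, recall that $a(t_*-x)=r_*me^{\rho x}$. Use $y\ge w$ for $x\ge1$. For $h\le x\le1$, use $y\ge m/e$ and $\int_h^1x^{-4}dx\le m$.

The process $Y$ jumps at rate $y$, and $D$ jumps with it with probability $(D+I)/Y$. So the nonnegative process $D/Y$, which starts from $0$, has drift
\[
y\Big(\frac{D+(D+I)/Y}{Y+1}-\frac DY\Big)=\frac{yI}{Y(Y+1)}\le(\sup\theta)^2\,\frac Iy .
\]
By Lenglart's inequality~\cite{Lenglart}, the probability that such a process exceeds $x$ by a given stopping time is at most $d/x$ plus the probability that its compensator reaches $d$, for any $d>0$. This proves~\eqref{eq:lag} with $t\wedge\zeta$ in place of $t$. In particular $D(t_-\wedge\zeta)=O_P(\ell)$.

For $s\le t_-$ we have $\varphi_2(r(s))\le r_*-1$ and $a(s)\ge m$. Proposition~\ref{prop:dual} and~\eqref{eq:arr} now give, on the closed interval $[0,t_-\wedge\zeta]$,
\[
b\le r_*y-a+a\,\Ot(m^{-1/2})=-a\big(\beta-\Ot(m^{-1/2})\big)\le-\tfrac34\beta a,\qquad \rho R\le\tfrac32a,
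\]
because $\beta\ge cm^{-1/3}$. By right continuity this excludes $\zeta\le t_-$.
\end{proof}

\subsection{Around and after the critical time}

\begin{prop}\label{prop:around}
Let $\delta_N\to0$. Uniformly for $t=t_*+u$ with $|u|\le\delta_N$,
\[
\Err(t)=O\big(m(u^+)^2\big)+\Ot(\sqrt m),\qquad b(t)=\gamma mu+o\big(m(|u|+h)\big),\qquad \chi(t)=vm+o(m).
\]
\end{prop}

\begin{proof}
Since $mh=m^{2/3}$, the last two estimates follow from the first one and~\eqref{eq:bchi}. By~\eqref{eq:refl} and~\eqref{eq:X}, for $t_*-1\le t_0\le t\le H$,
\begin{equation}\label{eq:Iup}
I(t)\le I(t_0)+\int_{t_0}^tb^+\,ds+\Ot(\sqrt m).
\end{equation}
Proposition~\ref{prop:before} gives $I(t_*-1)=O_P(1)$ and $D(t_-)=O_P(\ell)$. It also gives $b\le0$ up to $t_-$, with high probability. This settles the case $u\le-h$, and it bounds the term $\ell D(t-1)$ for all $|u|\le\delta_N$.

For $u\ge-h$, put $x=u^++h$. The increases of $I$ and $D$ since $t_-$ are at most twice that of $Y$. Hence $\Err=O(mx)+\Ot(\sqrt m)=O(mx)$ on $[t_-,t]$, and $b=O(mx)$ there by~\eqref{eq:bchi}. Then~\eqref{eq:Iup} yields $I(t)=O(mx^2)+\Ot(\sqrt m)$. The same bound holds for $D(t)$, since its intensity is $\theta(D+I)$ and its martingale part is $O_P(\sqrt m)$ on $[0,H]$. As $mh^2\le\sqrt m$, the proof is complete.
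\end{proof}

After $t_*$ the lag becomes macroscopic and Proposition~\ref{prop:dual} loses its precision. A one-sided estimate will be enough.

\begin{prop}\label{prop:after}
There is a martingale $\mathcal N$ with $\E\,\mathcal N(u)^2\le Cmu$ such that, uniformly in $0\le u\le K$,
\[
e^{3u}I(t_*+u)\ge r_*m\int_0^ue^{3s}(1-e^{-\rho s})\,ds-u\,\Ot(\sqrt m)+\mathcal N(u).
\]
\end{prop}

\begin{proof}
Let $G=n+F_2$. By Propositions~\ref{prop:dual} and~\ref{prop:around}, $n(t_*)=m+\Ot(\sqrt m)$ and $G(t_*)=r_*m+\Ot(\sqrt m)$. A completion raises $G$ by at least $3$, and an activation lowers it by at most $1$. The bounds on $M_0$ and $A$ then give, for $t_*\le s\le t\le H$,
\[
G(t)-G(s)\ge\int_s^t\big(3(n-I)-a\big)\,dx-\Ot(\sqrt m).
\]
Since $F_2\ge2I$, we have $n-I\ge(3n-G)/2$. Also $n$ increases and $a$ decreases. Whenever $G<r_*m$, the integrand is therefore at least $(9-5r_*)m/2-o(m)$, which is positive because $r_*<8/5$. Apply the inequality from the beginning of each period in $[t_*,H]$ during which $G<r_*m$. This shows that $G\ge r_*m-\Ot(\sqrt m)$ on $[t_*,H]$. Consequently
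\[
b(t_*+u)\ge r_*m(1-e^{-\rho u})-3I(t_*+u)-\Ot(\sqrt m).
\]
The process $I-X$ is nondecreasing. Integration by parts gives the claim, with $\mathcal N(u)=\int_0^ue^{3s}\,d\M(t_*+s)$.
\end{proof}

\section{Asymptotic Analysis}\label{sec:main}

\subsection{A sharp lower bound for all policies}

With the constants~\eqref{eq:consts}, define
\[
\Lambda_N(u)=\frac v{2\gamma}\log\frac1{\max(-u,\,m^{-1/3})}+\frac\gamma6\,m\,(u^+)^3 .
\]

\begin{thm}\label{thm:lag}
Let $\rho>0$ and $w>0$. Conditionally on $W=w$, the following hold as $N\to\infty$.
\begin{enumerate}
\item[(a)] For each $u>0$ there is $c=c(\rho,u)>0$ such that, with high probability, every policy satisfies
\[
n^\pi(t_*+u)\le(1-c)\,Y(t_*+u).
\]
\item[(b)] For each real sequence $u_N\to0$, every policy satisfies
\[
D^\pi(t_*+u_N)\ge D(t_*+u_N)=(1+o_P(1))\,\Lambda_N(u_N).
\]
\item[(c)] Under Min, $D(t_*-u)=O_P(1)$ for each fixed $u>0$, and
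\[
\sup_{t\le t_*}\Big|\frac{n(t)}{Y(t)}-1\Big|=O_P\Big(\frac{\log m}m\Big).
\]
\end{enumerate}
\end{thm}

\begin{proof}
By Proposition~\ref{prop:compare}, only Min needs to be considered.

(a) Take $K\ge u$. By Proposition~\ref{prop:after}, with high probability $\int_{t_*}^{t_*+u}I\,dt\ge c'm$, where $c'>0$ depends only on $\rho$ and $u$. The intensity of $D$ is at least $\theta I$, and $\theta=1+o(1)$ on this interval. So $D(t_*+u)\ge c'm-o_P(m)$, while $Y(t_*+u)=me^u+o(m)$.

(b) Write $u=u_N$ and $\Lambda=\Lambda_N(u)$. Put $\bar u=\max(-u,h)$ and $\delta=1/\log(1/\bar u)$. Then $\delta\to0$, $\Lambda\to\infty$ and $\log(\delta/\bar u)\sim\log(1/\bar u)$. We first show that
\begin{equation}\label{eq:area}
\int_{t_*-\delta}^{t_*+u}I\,dt=(1+o_P(1))\Lambda .
\end{equation}

On $[t_*-\delta,t_*-\bar u]$, write $x=t_*-t$ and $g=1/(mx)$. Let $\M^\Xi$ be the martingale part of $\Xi$. By~\eqref{eq:Xi},
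\[
\int g\,(2Ib+\chi)\,dt=[g\Xi]-\int g'\Xi\,dt-\int g\,d\M^\Xi .
\]
On $\{\zeta=\infty\}$, by~\eqref{eq:mom}, the first two terms on the right have $L^1$ norm at most $C/(m\bar u^3)\le C$. The jumps of $\Xi$ are at most $6(I+1)$ in size, and before $\zeta$ their rate is at most $Cm$ by~\eqref{eq:rate}. The last integral, stopped at $\zeta$, thus has variance at most $C\int_{\bar u}^\delta dx/(mx^4)\le C$. The right side is therefore $O_P(1)$.

Since $x\ge h$, Proposition~\ref{prop:around} gives $gb=-\gamma+o(1)$ and $g\chi=(v+o(1))/x$. Hence
\[
\int_{t_*-\delta}^{t_*-\bar u}I\,dt=(1+o_P(1))\frac v{2\gamma}\log\frac1{\bar u}.
\]
This is~\eqref{eq:area} when $u\le-h$.

When $u>-h$, put $z=u^++h$. By~\eqref{eq:mom}, $I(t_-)=O_P(1/h)=O_P(\sqrt{mz})$. By Proposition~\ref{prop:around}, uniformly in $s\in[-h,u]$,
\[
I(t_-)+X(t_*+s)-X(t_-)=\tfrac12\gamma m(s^2-h^2)+o(mz^2)+O_P(\sqrt{mz}).
\]
The reflection of the left side is $I(t_*+s)$, and that of the parabola is $\gamma m(s^+)^2/2$. Reflection is $2$-Lipschitz for the uniform norm, so
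\[
\int_{t_-}^{t_*+u}I\,dt=\frac\gamma6m(u^+)^3+o(mz^3)+O_P\big(\sqrt{mz^3}\big).
\]
As $mz^3\le C\Lambda$, the errors are $o_P(\Lambda)$. This proves~\eqref{eq:area}.

On $[t_*-\delta,t_*+u]$, whose length tends to $0$, the compensator of $D$ increases by
\[
\int\theta(I+D)\,dt=(1+o_P(1))\Lambda+o_P(1)\,D(t_*+u).
\]
This tends to infinity in probability. A counting process with a continuous compensator is a time change of a unit Poisson process, so the increase of $D$ is equivalent to this quantity in probability. Finally, \eqref{eq:lag} gives $D(t_*-\delta)=O_P(\log(1/\delta))=o_P(\Lambda)$. Solving for $D(t_*+u)$ proves (b).

(c) Use~\eqref{eq:lag} up to time $t_-$. On $[t_-,t_*]$, bound $D/Y$ by $D(t_*)/Y(t_-)$ and apply (b) with $u_N=0$.
\end{proof}

\subsection{The last time with no idle server}

Let $B$ be a two-sided standard Brownian motion with $B(0)=0$. Almost surely, $B(x)+x^2$ has a unique minimizer on $\mathbb R$, and on any given compact interval~\cite[Lemma~2.6]{KP}. The law of its minimizer $Z$ on $\mathbb R$ is Chernoff's distribution~\cite{Chernoff}.

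\begin{thm}\label{thm:tau}
Let $\rho>0$, $w>0$ and $\kappa=(4v/\gamma^2)^{1/3}$. Under Min and conditionally on $W=w$,
\[
\Big(m^{1/3}(\tau-t_*),\ \frac{\nu-m}{m^{2/3}}\Big)\longrightarrow(\kappa Z,\kappa Z)\quad\text{in distribution,}
\]
and
\[
\frac{Y(\tau)-n(\tau)}{\log N}\longrightarrow\frac v{6\gamma(\rho+1)}\quad\text{in probability.}
\]
\end{thm}

\begin{proof}
Let $X_N(x)=h\big(X(t_*+xh)-X(t_*)\big)$, and fix $L\ge1$. Recall that $mh^3=1$. By Proposition~\ref{prop:around}, the drift of $X_N$ converges to $\gamma x$, uniformly on $[-L,L]$. The martingale part started at $-L$ has jumps of size at most $2h$, and its bracket converges to $v(x+L)$. By the martingale central limit theorem~\cite[Theorem~7.1.4]{EK}, $X_N$ converges in distribution on $[-L,L]$, for the uniform norm, to
\[
X_\infty(x)=\sqrt v\,B(x)+\gamma x^2/2 .
\]
By Brownian scaling, the minimizer of $X_\infty$ on $\mathbb R$ has the law of $\kappa Z$. It remains to localize $\tau$.

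\emph{Times after $H$.} Choose $K$ so large that $\int_0^Ke^{-3(K-s)}(1-e^{-\rho s})\,ds>e^{-\rho K}/\rho$. Proposition~\ref{prop:after} and~\eqref{eq:arr} give $I(H)>R(H)$ with high probability. Since $I-R$ is nondecreasing, $I$ then has no zero after $H$.

\emph{Times in $[t_*+Lh,H]$.} For $u\ge h$, the first two terms in Proposition~\ref{prop:after} add up to at least $cmu^2$. A zero of $I$ at $t_*+u$ therefore forces $|\mathcal N(u)|\ge cmu^2$. By Doob's inequality on dyadic intervals, the probability that this happens for some $u\in[Lh,K]$ is at most
\[
\sum_{j\ge0}\frac{Cm\,2^{j+1}Lh}{\big(cm(2^jLh)^2\big)^2}\le\frac C{L^3}.
\]

\emph{Times before $t_*-Lh$.} By~\eqref{eq:refl},
\[
h\Big(\min\Big(0,\inf_{s\le t_*-Lh}X(s)\Big)-X(t_*)\Big)=X_N(-L)-hI(t_*-Lh).
\]
By Proposition~\ref{prop:before}, $\P(hI(t_*-Lh)>1)\le C/L^2+o(1)$. Also $\P(X_\infty(-L)\le1)\to0$ as $L\to\infty$. So the displayed quantity is positive with a probability that tends to $1$ when $N\to\infty$ and then $L\to\infty$.

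Suppose that it is positive, and that $I$ has no zero from time $t_*+Lh$ on. By~\eqref{eq:refl}, every minimizer of $X$ on $[t_*-Lh,t_*+Lh]$ is then a zero of $I$, and no zero comes after all of them. Thus $(\tau-t_*)/h$ is the supremum of the minimizers of $X_N$ on $[-L,L]$. This functional is continuous at each continuous path with a unique minimizer. Letting $N\to\infty$ and then $L\to\infty$ gives $(\tau-t_*)/h\to\kappa Z$ in distribution.

For fixed $L$, Theorem~\ref{thm:lag}(b) shows that both $D(t_*\pm Lh)$ are equivalent to $v\ell/(6\gamma)$ in probability. Since $D$ is monotone and $\ell\sim\log N/(\rho+1)$, the statement on $Y(\tau)-n(\tau)$ follows. Lastly,
\[
\nu=Y(\tau)-D(\tau)=me^{\tau-t_*}+\Ot(\sqrt m)=m+m(\tau-t_*)+o_P(m^{2/3}).\qedhere
\]
\end{proof}

The limits do not depend on $w$. By dominated convergence, Theorem~\ref{thm:tau} also holds without conditioning, with $Z$ independent of $W$. The averages studied by simulation in~\cite{SRG} can now be computed.

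\begin{corol}[Mean values]\label{cor:mean}
Under Min, for every $\rho>0$ and without conditioning,
\[
\E(\tau)\sim\frac{\log N}{\rho+1},\qquad
\E(\nu)\sim\Gamma\Big(\frac{2\rho+1}{\rho+1}\Big)\Big(\frac{\rho N}{r_*}\Big)^{1/(\rho+1)}.
\]
\end{corol}

\begin{proof}
By Theorem~\ref{thm:tau}, $\tau/\log N\to1/(\rho+1)$ and $\nu/m\to1$ in probability. It suffices to bound $\tau/\log N$ and $\nu/N^{1/(\rho+1)}$ in $L^2$.

The first completion after the last activation creates a server that stays idle forever. So $\tau$ is at most the time of the first ring of clock $1$ after the last activation, and $\E(\tau^2)=O(\log^2N)$.

Let $s=\log N/(\rho+1)$. If $\tau>s$, then just before $\tau$ each server created after $s$ holds a peer activated after $s$. In all cases, therefore, $\nu\le Y(s)+R(s)+1$. The variables $Y(s)$ and $R(s)$ are geometric and binomial, both with mean $N^{1/(\rho+1)}$. This gives the second bound.
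\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Why the critical ratio exceeds one}

At time $t_*$, a fraction $\varphi_2(r_*)=r_*-1$ of the servers hold a single peer. A completion at such a server produces two idle servers, namely the old one and the new one. Idle servers thus appear at rate $r_*m$, and the input must match this rate.

It is assumed in~\cite[Section~6.3]{SRG} that the Yule approximation holds until the first time $\widetilde T_3$ at which $\rho R<n$. Take $0<u<(\log r_*)/(\rho+1)$. With high probability $\rho R(t_*+u)>Y(t_*+u)$, so $\widetilde T_3>t_*+u$ under every policy. By Theorem~\ref{thm:lag}(a), a positive fraction of the Yule population is already missing by then. The time $\widetilde T_3$ therefore lies beyond the range of the approximation, whatever the routing.

The constant is easy to bracket through the equation $r=1+\varphi_2(r)$. A constant stopping time in~\eqref{eq:phi} gives a lower bound, and the positive part of the integrand gives an upper bound. For $\rho=2$, a numerical evaluation with $\sigma=0.23$ yields $1.10<r_*<1.13$. These values are not used in the proofs.

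\subsection{Comparison with the published simulations}

For $N=10^6$, $\rho=5/6$ and $W=1$, Proposition~\ref{prop:const} places $t_*$ between $7.1$ and $7.5$. This agrees with the transition near time $7$ in Figure~1 of~\cite{SRG}.

For $\rho=2$, Table~1 of~\cite{SRG} reports a fitted exponent $0.3765$ for $\E(\widetilde\nu_2)$ and a fitted coefficient $0.5146$ of $\log N$ for $\E(\widetilde T_2)$. The gap between them is read there as evidence that the approximation fails before $\widetilde T_2$, during an intermediate regime with few idle servers. For the last time with no idle server, Corollary~\ref{cor:mean} shows that both limits equal $1/3$. Theorem~\ref{thm:tau} shows that only a logarithmic number of servers has been lost by that time. We have not repeated the simulations and cannot say what causes the discrepancy.

\section{Conclusion}\label{sec:concl}

The Yule approximation of~\cite{SRG} is valid under Min up to $W^{\rho/(\rho+1)}(\rho N/r_*)^{1/(\rho+1)}$ servers, and no policy extends it by a constant factor. The end of the approximation and the end of the first regime coincide.

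The lower bound uses the fact that peers are assigned once, on arrival, with no knowledge of download times. The limit law for $\tau$ is proved only for Min. Exponential downloads are needed both in the comparison of policies and in the duality formula. Finding the critical ratio and a policy that attains it for other download distributions remains open.

\end{document}
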